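# Dynamic treatment effects from sparse one-step models: a square-root law for the high-dimensional g-formula

Claude

*Autonomous unpublished manuscript*

**Abstract.** High-dimensional inference for dynamic treatment effects usually needs, at each visit, a correct sparse model for the propensity score or for a nested outcome regression. The second option is seldom available. A nested regression integrates over all later covariates, so it is dense and nonlinear even when each covariate follows a sparse generalized linear model given its past. We place sparsity on these one-step models and leave treatment assignment arbitrary. If the ancestors of the outcome have $k_j$ nonzero coefficients each, we show that the second-order error is governed by $K=(\sum_jk_j^2)^{1/2}$ rather than by $\sum_jk_j$. Normal inference at rate root-$N$ is possible when $K\log d=o(\sqrt N)$, which allows nearly $N$ nonzero coefficients. The estimator runs in polynomial time when this condition holds with a polynomial margin. With $T$ visits and $k$ parents per covariate, the minimax rate is $N^{-1/2}+k^{(T+1)/2}\log d/N$. A second estimator attains this rate and stays valid whenever, at each visit, any one of three specifications is correct.

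## 1 Introduction

Doubly robust methods offer two chances of correct specification at each visit of a longitudinal study. At early visits, one of these chances is largely nominal. The outcome regression there is determined by the later regressions and by the dynamics of the covariates, and simple models for those ingredients do not produce a simple model for it (Babino et al., 2019). Zhang, Ji and Bradic (2021) stress this difficulty. Their first-stage regression is nonlinear in both of their simulation designs, and they name dense models as an open direction.

What an investigator can describe is how each variable responds to its own past. This is the premise of the parametric g-formula (Robins, 1986). We ask how many such mechanisms, each of them high-dimensional, can be estimated before root-$N$ inference is lost.

### 1.1 Causal effects under one-step models

We observe $N$ independent copies of $(S_1,A_1,\dots,S_T,A_T,Y)$, with covariate vectors $S_t$, binary treatments $A_t$, and fixed $T$. Write $H_t=(1,S_1,\dots,S_t)$, $d=\dim H_T$ and $\bar A_t=A_1\cdots A_t$. The target is $\theta=E\{Y(1,\dots,1)\}$; other treatment paths follow by relabelling. The propensity scores and nested regressions are
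$$\pi_t(H_t)=P(A_t=1\mid H_t,\bar A_{t-1}=1),\qquad Q_t(H_t)=E\{Q_{t+1}\mid H_t,\bar A_t=1\},\qquad Q_{T+1}=Y.$$

**Assumption 1.** Sequential ignorability and consistency hold, so that $\theta=E\,Q_1(H_1)$. All covariates and $Y$ lie in $[-1,1]$. For a known constant $c_0>0$, $\pi_t\ge c_0$ for all $t$, and $E\{\bar A_T\operatorname{Var}(Y\mid H_T,\bar A_T)\}\ge c_0$.

List the scalar coordinates of $(S_2,\dots,S_T,Y)$ in time order as *nodes* $L_1,\dots,L_J=Y$. Let $t(j)$ be the number of treatments preceding $L_j$. Let $X_j$ collect the intercept and all covariates preceding $L_j$, including those of the same visit. The working model for node $j$ is
$$P(L_j\in dy\mid X_j=x,\bar A_{t(j)}=1)=\exp\{y\,x^\top b_j-\Lambda_j(x^\top b_j)\}\,\nu_j(dy),\tag{1.1}$$
where $\nu_j$ is a known probability measure on $[-1,1]$ with cumulant function $\Lambda_j$. The uniform measure on $\{-1,1\}$ gives logistic regression.

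**Definition 1.** Node $j$ is *correctly modelled* if (1.1) holds and $E\{\bar A_{t(j)}\Lambda_j''(X_j^\top b_j)X_jX_j^\top\}\succeq c_0I$. Put $k_j=\max(1,\|b_j\|_0)$.

The *mechanisms after visit $t$ are correct* if there is a set $\mathcal J_t\subseteq\{j:t(j)\ge t\}$ of correctly modelled nodes, containing $Y$, such that every $b_j$ with $j\in\mathcal J_t$ is supported on $H_t$ and $\mathcal J_t$. We take the smallest such set and define
$$K_t=\Big(\sum_{j\in\mathcal J_t}k_j^2\Big)^{1/2}.$$
If there is no such set, $K_t=\infty$.

Thus $\mathcal J_t$ consists of $Y$ and its ancestors after visit $t$, and it is unknown. The baseline law, the propensity scores and the laws of all other nodes are unrestricted. No Markov, stability or minimum-signal condition is imposed.

### 1.2 Existing results

Luedtke et al. (2017) and Rotnitzky et al. (2017) obtain consistency when $\pi_t$ or $Q_t$ is correctly modelled at each visit. In high dimensions, Bradic et al. (2024) obtain root-$N$ inference when both are correct and sparse. Zhang, Ji and Bradic (2021) allow one of the two to be wrong, provided its limit is sparse. Viviano and Bradic (2021) allow arbitrary propensity scores and require every $Q_t$ to be sparse and linear.

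For one visit, Athey et al. (2018), Wang and Shah (2024) and Liu et al. (2023) need only one correct model, with $o(\sqrt N/\log d)$ nonzero coefficients. Cai and Guo (2017) establish that threshold for a single sparse regression.

With arbitrary propensity scores and logistic mechanisms, none of these longitudinal results applies: both working models are generally wrong at the early visits. One can instead apply a first-order bias correction to the fitted g-formula. The usual bound on its remainder is the squared distance between the fitted and true laws, of order $\sum_jk_j\log d/N$. That bound permits only $o(\sqrt N/\log d)$ nonzero coefficients in total.

Related work treats sparse linear dynamics (Krampe et al., 2023) and the use of intermediate measurements for linear prediction (Karlsson et al., 2022). Higher-order corrections (Robins et al., 2008; Koltchinskii, 2022) rely on smoothness or on a known parameter space of moderate dimension. We know of no earlier sharp threshold for the g-formula with sparse nonlinear mechanisms.

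### 1.3 Addressing nested models: errors that add in squares

The Lasso estimates $b_j$ with $\ell_1$ error of order $k_j\sqrt{\log d/N}$. Expand the g-formula around the fitted model in all these errors at once.

The key fact is that each fitted mechanism can be perturbed by a large amount, with an arbitrary sign, and the result is still a probability model. The mean of $Y$ therefore stays in $[-1,1]$ for every choice of signs. Parseval's identity over the signs then bounds the sum of squares of the expansion's terms by one, at all orders together.

It follows that $Q_t$ differs from its fitted value by a combination of known functions with total weight of order $K_t\sqrt{\log d/N}$. Balancing those functions gains another factor $\sqrt{\log d/N}$.

This bound and its companion, Theorem 4.2, are the new ingredients. The other tools are borrowed:

- The sequential weights follow Viviano and Bradic (2021); see also Li and Jiang (2026).
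- Fourier analysis on the cube is as in O'Donnell (2014).
- The random sparsification adapts Maurey's argument (Pisier, 1981).
- The robust estimator uses defensive forecasting (Vovk et al., 2005).

## 2 The estimators

Split the sample into $G+1$ blocks of size $n=\lfloor N/(G+1)\rfloor$. Put $\ell=\log(d\vee N)$ and $\lambda=\sqrt{\ell/n}$. Let $P_n$ and $\|\cdot\|_n$ be the empirical mean and norm in the block being used.

On the first block, fit every node by
$$\hat b_j\in\arg\min_b\;P_n\big[\bar A_{t(j)}\{\Lambda_j(X_j^\top b)-L_jX_j^\top b\}\big]+12\lambda\|b\|_1,\tag{2.1}$$
taking $\hat b_j=0$ if no minimizer exists. Call this the *pilot*. Let $\hat p_j$ be the fitted kernels and $\hat E$ the expectation when nodes are drawn from them in order. Set $\hat Q_t(h)=\hat E(Y\mid H_t=h)$ and $\hat Q_{T+1}=Y$.

Each remaining block gives an estimate $\hat\theta_g$. Following Ibragimov and Müller (2010), we report
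$$\hat\theta=\frac1G\sum_{g=1}^G\hat\theta_g,\qquad \hat\sigma^2=\frac1{G-1}\sum_{g=1}^G(\hat\theta_g-\hat\theta)^2.$$

### 2.1 The g-formula balancing estimator

Define $\kappa_{jr}$ by the power series
$$\frac{e^{yz}}{\int e^{y'z}\,\hat p_j(dy'\mid x)}=1+\sum_{r\ge1}\kappa_{jr}(y,x)z^r.\tag{2.2}$$
For a tuple $\alpha=(\alpha_1,\dots,\alpha_r)$ of coordinates of $X_j$, write $|\alpha|=r\geq1$ and
$$u_{j\alpha}=10^{-r}\kappa_{jr}(L_j,X_j)\,X_{j\alpha_1}\cdots X_{j\alpha_r}.$$
For $r=1$ this is a multiple of the usual score.

A *word* $\sigma$ for visit $t$ attaches one tuple to each member of a nonempty set of nodes with $t(j)\ge t$. Its *degree* $|\sigma|$ is the total length of its tuples. There are at most $d^{2r}$ words of degree $r$. The functions to be balanced are
$$\phi_{t\sigma}(h)=\hat E\Big(Y\prod_{(j,\alpha)\in\sigma}u_{j\alpha}\;\Big|\;H_t=h\Big).$$

**Algorithm 1 (g-formula balancing, GB, of order $R$).** Within one block:

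1. Set $W_{0i}=1$ for every unit $i$.
2. For $t=1,\dots,T$, set $W_{ti}=W_{t-1,i}A_{ti}\omega_{ti}$. Choose $\omega_{ti}\in[1,1/c_0]$ to minimize $P_nW_t^2$ subject to
$$\big|P_n\{(W_t-W_{t-1})\phi_{t\sigma}\}\big|\le4c_0^{-T}\lambda\sqrt{|\sigma|}\,\|\phi_{t\sigma}\|_n\quad\text{for all }|\sigma|\le R.\tag{2.3}$$
If this is infeasible, take $\omega_{ti}=1$.
3. Return $\hat\theta_g=P_n\{\hat Q_1+\sum_tW_t(\hat Q_{t+1}-\hat Q_t)\}$.

### 2.2 The three-way robust estimator

The second estimator guards against wrong mechanisms. It uses two families of candidate functions at each visit.

An *atom* is a triple $(j,\alpha,\pm2^{-v})$ with integer $2\le v\le N$; its last entry is its weight. A finite sequence of atoms is *admissible* if the absolute weights at each node sum to at most $1/2$. It defines kernels $\hat p_j(1+\xi_j)$, where $\xi_j$ is the weighted sum of the $u_{j\alpha}$ over its atoms at node $j$. These are probability kernels by Lemma B.2.

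- The family $\mathcal Q_t$ contains the conditional mean of $Y$ given $H_t$ under each admissible sequence. It also contains the functions $h^\top\beta$ clipped to $[-1,1]$.
- The family $\mathcal W_t$ contains the functions $1+e^{-h^\top\gamma}$ clipped to $[1,1/c_0]$.

The entries of $\beta$ and $\gamma$ range over $N^{-2}\mathbb Z\cap[-N,N]$. The *size* of a candidate is the total length of its tuples, or its number of nonzero coefficients. Put $\operatorname{len}(f)=\log4+6\ell\,\operatorname{size}(f)$. There are at most $e^{4\ell r}$ atoms with $|\alpha|=r$ and at most $e^{5\ell s}$ grid vectors of size $s$. Hence $\sum_fe^{-\operatorname{len}(f)}\le1$ in each family.

Let $B_t=(3/c_0)^{T-t}$, and let $\epsilon_0>0$ be a small constant depending on $T$ and $c_0$.

**Algorithm 2 (three-way robust, TR).** At each visit $t$, give every $f\in\mathcal Q_t\cup\mathcal W_t$ two masses $M(f,\pm)=e^{-\operatorname{len}(f)}$. Process the units of a block one at a time.

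1. Set $W_0=1$. For $t=1,\dots,T$, evaluate all candidates at $H_t$ and form the following affine functions of $(\omega,q)$, summing over both signs:
$$v_1=\sum_{\mathcal Q_t}\pm M(f,\pm)(f-q)+\sum_{\mathcal W_t}M(f,\pm)(\omega-f),$$
$$v_2=\sum_{\mathcal Q_t}M(f,\pm)(f-q)+\sum_{\mathcal W_t}\pm M(f,\pm)(\omega-f).$$
Choose $(\omega_t,q_t)$ in the box $[1,1/c_0]\times[-B_t,B_t]$ such that, with $v_1,v_2$ evaluated at that point,
$$v_1(\omega_t-\omega')+v_2(q'-q_t)\le0\quad\text{for all }(\omega',q')\text{ in the box}.\tag{2.4}$$
Set $W_t=W_{t-1}A_t\omega_t$.
2. Set $Z_{T+1}=Y$ and $Z_t=q_t+A_t\omega_t(Z_{t+1}-q_t)$ for $t=T,\dots,1$.
3. At each visit put $e=A_t\omega_t-1$ and $e'=A_t(Z_{t+1}-q_t)$. Multiply $M(f,\pm)$ by $1+\epsilon_0\Gamma(f,\pm)$, where
$$\Gamma(f,\pm)=\begin{cases}W_{t-1}(f-q_t)(e'\pm e),&f\in\mathcal Q_t,\\ W_{t-1}(\omega_t-f)(e\pm e'),&f\in\mathcal W_t.\end{cases}$$

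Return the block average of $Z_1$ as $\hat\theta_g$.

A solution of (2.4) exists by Brouwer's theorem, applied to the projection of $(\omega-v_1,q+v_2)$ onto the box. We take the lexicographically smallest solution.

## 3 Estimation and inference

Let $s_t^\pi=\max(1,\|\gamma\|_0)$ if $\pi_t$ is logistic with coefficient $\gamma$ and $\|\gamma\|_\infty\le N$, and let $s_t^\pi=\infty$ otherwise. Define $s_t^Q$ in the same way for a linear $Q_t$.

For a small constant $c_1$, put $K_t^*=K_t$ if
$$\max_{j\in\mathcal J_t}k_j\le c_1/\lambda\quad\text{and}\quad|\mathcal J_t|\le\lambda^{-2},$$
and $K_t^*=\infty$ otherwise. Both conditions follow from $K_t\lambda\le c_1$.

**Theorem 3.1 (Convergence rates).** Under Assumption 1, $E|\hat\theta-\theta|\le C(N^{-1/2}+r_N)$, with $r_N$ as follows.

(a) For the GB estimator, if $K_1\lambda\le c_1$,
$$r_N=\frac{K_1\ell}{n}+(CK_1\lambda)^{R+1}.$$

(b) For the TR estimator,
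$$r_N=\frac{\ell}{n}\sum_{t=1}^T\min\big(K_t^*,\,s_t^\pi,\,s_t^Q\big).$$

**Theorem 3.2 (Inference).** Consider either case of Theorem 3.1, along any sequence of laws. If $G\to\infty$ and $r_N=o(N^{-1/2})$, then
$$\sqrt G\,(\hat\theta-\theta)/\hat\sigma\to\mathcal N(0,1)$$
in distribution, and $\hat\sigma/\sqrt G=O_p(N^{-1/2})$.

Since $G$ may grow arbitrarily slowly, the condition
$$\sum_{j\in\mathcal J_1}k_j^2=o(N/\ell^2)\tag{3.1}$$
suffices for root-$N$ confidence intervals from the TR estimator, or from the GB estimator with $R=\lceil\log N\rceil$. If $K_1\lambda\le N^{-\epsilon}$, any fixed $R\ge1/(2\epsilon)$ also works.

**Remark 1 (Computation).** For binary nodes and fixed $R$, Algorithm 1 runs in polynomial time. It solves convex quadratic programs with $O(d^{2R})$ constraints. Each value of $\hat Q_t$ or $\phi_{t\sigma}$ is the mean of a variable bounded by one, so forward simulation gives it to accuracy $N^{-1}d^{-3R}$ in polynomial time. Using simulated values leaves the feasibility and martingale arguments below unchanged. Because the coefficients in Theorem 4.1 are bounded by one, it adds only $O(1/N)$ to the remainder. Algorithm 2 is not computationally efficient.

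**Remark 2 (Robustness).** Part (b) adds a third route to the two of sequential double robustness, and the route may differ between visits. For instance, the propensity models may be correct up to an unknown visit and the mechanisms correct after it. Nothing is assumed about the limits of wrong models.

We next show that the rate is sharp. Let $\mathcal L(\bar k_1,\dots,\bar k_T)$ be the class of laws satisfying Assumption 1 with these properties:

- There are $p$ covariates per visit, all covariates and $Y$ take values $\pm1$, and the node models are logistic.
- The mechanisms after visit 1 are correct.
- For $j\in\mathcal J_1$, $b_j$ is supported on $H_{t(j)}$ and $k_j\le\bar k_{t(j)}$.

Define
$$\bar K=\max_{t\le T}\;\bar k_t\prod_{u>t}\bar k_u^{1/2}.$$

**Theorem 3.3 (Minimax rate).** Let $c_0$ and $c$ be sufficiently small constants. Suppose $p\ge N^3$, $\max_t\bar k_t\le c\sqrt{N/\ell}$ and $\prod_t\bar k_t\le cN/\ell$. For all large $N$,
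$$\inf_{\tilde\theta}\;\sup_{\mathcal L(\bar k_1,\dots,\bar k_T)}E|\tilde\theta-\theta|\;\asymp\;\frac1{\sqrt N}+\frac{\bar K\log d}{N}.$$
The lower bound holds even when all propensity scores lie in $[2/5,2/3]$.

The size conditions hold whenever $\bar K\le c\sqrt{N/\ell}$, and the classes are nested. Root-$N$ estimation is therefore possible exactly when $\bar K\log d=O(\sqrt N)$.

**Table 1.** Conditions for root-$N$ inference, ignoring logarithms. The last two rows are sharp by Theorem 3.3.

| Model | Counting coefficients | Square-root law |
|---|---|---|
| $m$ ancestors, $k$ parents each | $m\ll N^{1/2}/k$ | $m\ll N/k^2$ |
| Two visits | $\bar k_1\bar k_2\ll N^{1/2}$ | $\bar k_1^2\bar k_2\ll N$ and $\bar k_2\ll N^{1/2}$ |
| $T$ visits, $k$ parents each | $k\ll N^{1/(2T)}$ | $k\ll N^{1/(T+1)}$ |

In the last row, the first regression may be a nonlinear function of almost $N^{T/(T+1)}$ unknown baseline covariates.

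## 4 Theoretical results for the nuisance estimators

Both theorems in this section hold on the pilot event $\mathcal E$ of Lemma B.1, which has probability at least $1-4N^{-2}$.

**Theorem 4.1 (Expansion of the g-formula).** Suppose $K_t\lambda\le c_1$. There are coefficients $|a_\sigma|\le1$ and a number $\delta\le\min(CK_t\lambda,1/4)$ such that $Q_t-\hat Q_t=\sum_\sigma a_\sigma\phi_{t\sigma}$. For every probability measure $\mu$ on histories and every $z\ge1$ with $z\delta\le1/2$,
$$\sum_\sigma z^{|\sigma|}\,|a_\sigma|\,\|\phi_{t\sigma}\|_{L_2(\mu)}\le3z\delta.\tag{4.1}$$

The next result covers the larger range in which $K_t\lambda$ need not be small. It says that about $K_t$ corrections to the pilot reproduce $Q_t$, although the model has $\sum_jk_j$ coefficients.

**Theorem 4.2 (Unbiased compression).** Suppose $K_t^*<\infty$. There is a random element $f$ of $\mathcal Q_t$ such that, for all $h$,
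$$E_ff(h)=Q_t(h),\qquad\operatorname{Var}_ff(h)\le CK_t\lambda^2,\qquad E_f\operatorname{len}(f)\le CK_t\ell.$$

Let $\bar q(h)$ be the average, over one block, of the forecasts $q_1$ that Algorithm 2 would make at $H_1=h$.

**Corollary 4.3.** If $K_1^*<\infty$, then $\int(\bar q-Q_1)^2\,dP\le CK_1\ell/n$ with probability at least $1-C/N$.

The baseline regression, which is used to choose a treatment path for a new individual, can thus be learned as fast as a $K_1$-sparse linear model.

## 5 Discussion

The $\sqrt N$ barrier on the number of nonzero coefficients applies to a single regression. When the coefficients are spread over many mechanisms, their sparsities combine in Euclidean norm, whatever the depth or nonlinearity of the network. Modelling the intermediate covariates therefore provides information that the nested regressions discard.

Several questions remain:

- The intervals have optimal order, but we do not claim semiparametric efficiency.
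- Our constants grow with $T$.
- We have not determined the rate outside the range of Theorem 3.3.
- We do not know whether Theorem 3.1(b) can be attained in polynomial time.
- We have not studied finite-sample performance.

## References

Athey, S., Imbens, G. and Wager, S. (2018). Approximate residual balancing. *J. R. Stat. Soc. B* 80.

Babino, L., Rotnitzky, A. and Robins, J. (2019). Multiple robust estimation of marginal structural mean models for unconstrained outcomes. *Biometrics* 75.

Bradic, J., Ji, W. and Zhang, Y. (2024). High-dimensional inference for dynamic treatment effects. *Ann. Statist.* 52.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

Ibragimov, R. and Müller, U. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econom. Statist.* 28.

Karlsson, R., Willbo, M., Hussain, Z., Krishnan, R., Sontag, D. and Johansson, F. (2022). Using time-series privileged information for provably efficient learning of prediction models. *AISTATS*.

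Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models. *Ann. Statist.* 50.

Krampe, J., Paparoditis, E. and Trenkler, C. (2023). Structural inference in sparse high-dimensional vector autoregressions. *J. Econometrics* 234.

Li, X. and Jiang, N. (2026). Q-MMR: off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

Liu, L., Wang, X. and Wang, Y. (2023). Root-n consistent semiparametric learning with high-dimensional nuisance functions under minimal sparsity. arXiv:2305.04174.

Luedtke, A., Sofrygin, O., van der Laan, M. and Carone, M. (2017). Sequential double robustness in right-censored longitudinal models. arXiv:1705.02459.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

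Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* 7.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Rotnitzky, A., Robins, J. and Babino, L. (2017). On the multiply robust estimation of the mean of the g-functional. arXiv:1705.08582.

Viviano, D. and Bradic, J. (2021). Dynamic covariate balancing: estimating treatment effects over time. arXiv:2103.01280.

Vovk, V., Takemura, A. and Shafer, G. (2005). Defensive forecasting. *AISTATS*.

Wang, Y. and Shah, R. (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. *Ann. Statist.* 52.

Zhang, Y., Ji, W. and Bradic, J. (2021). Dynamic treatment effects: high-dimensional doubly robust inference under model misspecification. arXiv:2111.06818.

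# Supplementary Material

## A Notation

The constants $c,C,c_1,\epsilon_0$ depend only on $T$ and $c_0$, and $c,C$ may change between lines. We assume $N\ge3$. For a vector $x$ and a set $U$, write $x^U=\prod_{j\in U}x_j$.

When the mechanisms after visit $t$ are correct, we use the version of $Q_t$ computed from (1.1), which is defined for all $h$. Except in Lemma B.1 and Section C.3, we condition on the pilot.

## B Auxiliary lemmas

The first lemma is a standard Lasso bound.

**Lemma B.1.** There is an event $\mathcal E$ of probability at least $1-4N^{-2}$ on which
$$\delta_j:=10\|\hat b_j-b_j\|_1\le Ck_j\lambda\le1/5$$
for every correctly modelled node with $k_j\lambda\le c_1$.

*Proof.* Let $\mathcal E$ be the event that, for all correctly modelled nodes, the loss in (2.1) has two properties at $b_j$. Its gradient has sup-norm at most $6\lambda$, and its Hessian is entrywise within $4\lambda$ of its expectation. By Hoeffding's inequality, the failure probability is at most $2d^2e^{-4.5\ell}+2d^3e^{-8\ell}\le4N^{-2}$.

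Take any $b'$ whose objective value is no larger than that of $b_j$. Put $\Delta=\tau(b'-b_j)$, with the largest $\tau\le1$ for which $\|\Delta\|_1\le1$. Let $S$ be the support of $b_j$, and let $D\ge0$ be the first-order Taylor remainder of the loss at $b_j+\Delta$. By convexity,
$$D+6\lambda\|\Delta_{S^c}\|_1\le18\lambda\|\Delta_S\|_1,$$
so $\|\Delta\|_1\le4\sqrt{k_j}\|\Delta\|_2$.

Since $|\Lambda_j'''|\le2\Lambda_j''$ and $|X_j^\top\Delta|\le1$,
$$D\ge\tfrac12e^{-2}\big(c_0\|\Delta\|_2^2-4\lambda\|\Delta\|_1^2\big)\ge\tfrac14e^{-2}c_0\|\Delta\|_2^2$$
when $c_1\le c_0/128$. Hence $\|\Delta\|_1\le Ck_j\lambda$. For small $c_1$ this is less than one, so $\tau=1$. The sublevel set is thus bounded, a minimizer exists, and it satisfies the bound. ∎

**Lemma B.2.** For all $j$ and $\alpha$, $|u_{j\alpha}|\le1$ and $\hat E(u_{j\alpha}\mid X_j)=0$. For a node covered by Lemma B.1, with true kernel $p_j$, we have on $\mathcal E$
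$$\frac{dp_j}{d\hat p_j}=1+\sum_\alpha a_{j\alpha}u_{j\alpha},\qquad\sum_{|\alpha|=r}|a_{j\alpha}|=\delta_j^r.$$

*Proof.* For complex $|z|\le1/2$, the denominator in (2.2) is within $e^{1/2}-1$ of one. The ratio is therefore analytic and bounded by 5. Cauchy's estimate gives $|\kappa_{jr}|\le5\cdot2^r\le10^r$. The ratio integrates to one against $\hat p_j$ for every $z$, so each $\kappa_{jr}$ is centred.

At $z=x^\top(b_j-\hat b_j)$ the ratio equals $dp_j/d\hat p_j$. Expanding $z^r$ gives the formula, with $a_{j\alpha}=\prod_{v=1}^r10(b_j-\hat b_j)_{\alpha_v}$. ∎

## C Proofs of the main results

### C.1 Proofs of Theorems 4.1 and 4.2

The nodes in $\mathcal J_t$ depend only on $H_t$ and on each other. Replacing every other kernel by its fitted version therefore leaves the law of $Y$ given $H_t$ unchanged. By Lemma B.2,
$$Q_t(h)=\hat E\Big\{Y\prod_{j\in\mathcal J_t}\Big(1+\sum_\alpha a_{j\alpha}u_{j\alpha}\Big)\;\Big|\;H_t=h\Big\}.\tag{C.1}$$
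Nodes with $\delta_j=0$ contribute nothing and are dropped.

**Proof of Theorem 4.1.** Multiply out (C.1); the series converges absolutely. This gives the expansion, with $a_\sigma=\prod_{(j,\alpha)\in\sigma}a_{j\alpha}$ for words supported in $\mathcal J_t$ and $a_\sigma=0$ otherwise. Put $\delta=(\sum_j\delta_j^2)^{1/2}\le CK_t\lambda$ and
$$\eta_j=\sum_\alpha z^{|\alpha|}|a_{j\alpha}|=\frac{z\delta_j}{1-z\delta_j}\le2z\delta_j.$$

Independently for each $j\in\mathcal J_t$, draw a tuple $\alpha_j$ with probabilities $z^{|\alpha|}|a_{j\alpha}|/\eta_j$. For $U\subseteq\mathcal J_t$, define
$$\phi_U(h)=\hat E\Big(Y\prod_{j\in U}u_{j\alpha_j}\;\Big|\;H_t=h\Big).$$
The left side of (4.1) is the expectation, over this draw, of $\sum_{U\ne\emptyset}\eta^U\|\phi_U\|_{L_2(\mu)}$.

Fix the draw. For every sign vector $\varepsilon$, the kernels $\hat p_j(1+\varepsilon_ju_{j\alpha_j})$ are probability kernels by Lemma B.2. The conditional mean of $Y$ under them is $\sum_U\varepsilon^U\phi_U(h)$, so this sum lies in $[-1,1]$. Averaging its square over uniform signs gives
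$$\sum_U\phi_U(h)^2\le1\quad\text{for every }h.$$
Integrate over $\mu$ and apply Cauchy–Schwarz:
$$\sum_{U\ne\emptyset}\eta^U\|\phi_U\|_{L_2(\mu)}\le\Big\{\prod_j(1+\eta_j^2)-1\Big\}^{1/2}\le\big(e^{4z^2\delta^2}-1\big)^{1/2}\le3z\delta.$$
The last step uses $4z^2\delta^2\le1$. ∎

**Proof of Theorem 4.2.** Write $K=K_t$ and $\eta_j=\sum_\alpha|a_{j\alpha}|\le1/4$. Let $\tau_j$ be the largest power of two not exceeding $\min(1/4,K\lambda/k_j)$. Since $K\ge k_j$, we have $\tau_j=2^{-v}$ with $2\le v\le N$.

Give node $j$ a total of $n_j=\lceil\eta_j/\tau_j\rceil$ independent slots. Each slot holds the atom $(j,\alpha,\tau_j\operatorname{sign}a_{j\alpha})$ with probability $|a_{j\alpha}|/(n_j\tau_j)$, and is empty with the remaining probability. The resulting sequence is admissible, because $n_j\tau_j\le\eta_j+\tau_j\le1/2$. Let $f$ be its candidate:
$$f(h)=\hat E\Big\{Y\prod_j(1+\xi_j)\;\Big|\;H_t=h\Big\}.$$

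*Mean.* The $\xi_j$ are independent with means $\sum_\alpha a_{j\alpha}u_{j\alpha}$, and $f$ is affine in each of them. Hence $E_ff=Q_t$ by (C.1).

*Variance.* Define
$$D_{j\alpha}=\hat E\Big\{Yu_{j\alpha}\prod_{j'\ne j}(1+\xi_{j'})\;\Big|\;H_t=h\Big\}.$$
Given the other nodes, $f(h)$ is a constant plus a sum over the independent slots of node $j$. Its conditional variance is at most
$$\tau_j\sum_\alpha|a_{j\alpha}|D_{j\alpha}^2\le\tau_j\eta_j\sup_\alpha D_{j\alpha}^2.$$

For any tuples $(\alpha_j)$ and signs $\varepsilon$, the kernels $\hat p_j(1+\xi_j+\varepsilon_ju_{j\alpha_j}/2)$ are probability kernels. The resulting conditional mean of $Y$ is a multilinear polynomial in $\varepsilon$, bounded by one, with linear coefficients $D_{j\alpha_j}/2$. Parseval's identity gives $\sum_jD_{j\alpha_j}^2\le4$. The tuples were arbitrary, so $\sum_j\sup_\alpha D_{j\alpha}^2\le4$. The Efron–Stein inequality now yields
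$$\operatorname{Var}_ff(h)\le4\max_j\tau_j\eta_j\le CK\lambda^2.$$

*Length.* By Lemmas B.1 and B.2,
$$E_f\operatorname{size}(f)=\sum_j\tau_j^{-1}\sum_{r\ge1}r\delta_j^r\le C\sum_jk_j\lambda\Big(1+\frac{k_j}{K\lambda}\Big)\le C\big(\lambda|\mathcal J_t|^{1/2}K+K\big)\le CK.\qquad∎$$

### C.2 Proofs of Theorems 3.1 and 3.2 and Corollary 4.3

For each estimator we establish a decomposition $\hat\theta_g-\theta=n^{-1/2}\zeta_g+r_g$ with two properties.

(i) Given the pilot, the $\zeta_g$ are independent and identically distributed, with mean zero, $E\zeta_g^2\ge c_0$ and $E\zeta_g^4\le C$.

(ii) Always $|r_g|\le C$, and $\max_g|r_g|\le Cr_N$ with probability at least $1-C/N$.

Since $Gn\asymp N$, these properties imply Theorem 3.1.

For Theorem 3.2, Lyapunov's theorem applies to $G^{-1/2}\sum_g\zeta_g$ given the pilot. By Chebyshev's inequality, the sample variance of the $\zeta_g$ is ratio-consistent. The remainders affect neither quantity, because $\sqrt N\max_g|r_g|=o_p(1)$.

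**Step 1: the GB estimator.** Summation by parts gives
$$\hat\theta_g-\theta=P_n\Big\{Q_1-\theta+\sum_tW_t(Q_{t+1}-Q_t)\Big\}+\sum_tP_n\{(W_t-W_{t-1})(Q_t-\hat Q_t)\}.$$
Call the first term $n^{-1/2}\zeta_g$ and the second $r_g$.

Reveal the data visit by visit, and unit by unit within each visit. The weights $W_t$ depend only on data through $(H_t,A_t)$ and vanish unless $\bar A_t=1$. Hence $\zeta_g$ is a sum of $(T+1)n$ martingale differences, each bounded by $C/\sqrt n$. Azuma's inequality bounds its fourth moment. Since $W_T\ge\bar A_T$, the last visit alone contributes variance at least $c_0$. This proves (i).

To check feasibility at visit $t$, take $\omega_{ti}=1/\pi_t(H_{ti})$ and condition on all data preceding the treatments $A_t$. The variables $W_{t-1,i}(A_{ti}/\pi_t-1)\phi_{t\sigma}(H_{ti})$ are independent and centred, and are bounded by $c_0^{-T}|\phi_{t\sigma}(H_{ti})|$. By Hoeffding's inequality, (2.3) fails for a given word with probability at most $2e^{-8|\sigma|\ell}$. Summing over words, visits and blocks shows that all programs are feasible with probability at least $1-C/N$.

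Work on this event and on $\mathcal E$. Apply Theorem 4.1 with $\mu$ the empirical measure, noting that $K_t\le K_1$. The choices $z=2$ and $z=1/(2\delta)$ give, respectively,
$$\sum_\sigma\sqrt{|\sigma|}\,|a_\sigma|\,\|\phi_{t\sigma}\|_n\le6\delta,\qquad\sum_{|\sigma|>R}|a_\sigma|\,\|\phi_{t\sigma}\|_n\le\tfrac32(2\delta)^{R+1}.$$
Use (2.3) for words of degree at most $R$, and the boundedness of the weights for the rest. Then
$$|r_g|\le C\{K_1\lambda^2+(CK_1\lambda)^{R+1}\},$$
which proves (ii).

**Step 2: the bias of the TR estimator.** Let $E_i$ denote expectation given the pilot and the first $i-1$ units of the block. Write $\langle V\rangle=n^{-1}\sum_iE_iV_i$. Put
$$\zeta_g=n^{-1/2}\sum_i(Z_{1i}-E_iZ_{1i}),\qquad r_g=\langle Z_1\rangle-\theta.$$
By induction, $|Z_{t+1}|\le B_t$. Also, $Z_1$ equals $W_TY$ plus terms that do not involve the current outcome. Property (i) follows as in Step 1.

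For the current unit, let $\mathcal G_t$ contain the pilot, the earlier units, and its own history before $A_t$. On $\bar A_{t-1}=1$, define $w_t=1/\pi_t$ and
$$\Delta_t=E(Z_t\mid\mathcal G_t)-Q_t,\qquad\bar\Delta_t=E(\Delta_{t+1}\mid\mathcal G_t,A_t=1),\qquad\rho_t=\pi_t(\omega_t-w_t)(Q_t-q_t),$$
with $\Delta_{T+1}=0$. Direct calculation gives
$$E(e\mid\mathcal G_t)=\pi_t(\omega_t-w_t),\qquad E(e'\mid\mathcal G_t)=\pi_t(Q_t+\bar\Delta_t-q_t),\qquad\Delta_t=\rho_t+\pi_t\omega_t\bar\Delta_t.\tag{C.2}$$
Iterating the last identity yields $r_g=\sum_t\langle W_{t-1}\rho_t\rangle$.

**Step 3: a bound for every candidate.** Fix a visit, and choose $\epsilon_0$ so that $|\epsilon_0\Gamma|\le1/2$. When a unit is processed, the total mass changes by $\epsilon_0W_{t-1}(v_1e+v_2e')$. The point $(w_t,Q_t+\bar\Delta_t)$ lies in the box. By (2.4) and (C.2), the change has nonpositive conditional mean. Hence
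$$\sum_{f,\pm}e^{-\operatorname{len}(f)}\prod_i(1+\epsilon_0\Gamma_i)$$
has expectation at most 4.

Since $(1+y)^{-1}\le1-y+2y^2$ for $|y|\le1/2$, the sum
$$\sum_{f,\pm}e^{-\operatorname{len}(f)}\prod_i\frac{\exp(\epsilon_0E_i\Gamma_i-2\epsilon_0^2E_i\Gamma_i^2)}{1+\epsilon_0\Gamma_i}$$
also has expectation at most 4.

By Markov's inequality, both sums are at most $e^{2\ell}$ in all visits and blocks, with probability at least $1-C/N$. Multiplying corresponding terms of the two sums gives, for every candidate and sign,
$$\langle\Gamma\rangle-2\epsilon_0\langle\Gamma^2\rangle\le\frac{2\operatorname{len}(f)+4\ell}{\epsilon_0n}.\tag{C.3}$$

**Step 4: backward induction.** Let $m_t=\min(K_t^*,s_t^\pi,s_t^Q)$. We may assume $m_t\le N$, since otherwise (ii) is trivial.

If the minimum is $K_t^*$, take the random candidate of Theorem 4.2. Otherwise round the true coefficient vector to the grid, which gives a candidate within $C/N$ of $w_t$ or $Q_t$. In all cases the candidate has mean within $C/N$ of its target, variance at most $Cm_t\lambda^2$, and expected length at most $Cm_t\ell$.

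Put $x_t=Q_t-q_t$ if the target is $Q_t$, and $x_t=\omega_t-w_t$ if it is $w_t$. Since $\Gamma$ is affine in $f$, (C.2) gives
$$E_fE\{\Gamma(f,\pm)\mid\mathcal G_t\}\ge W_{t-1}\big(c_0x_t^2\pm\rho_t-|x_t\bar\Delta_t|\big)-C/N.$$
Moreover, $E_f\Gamma^2\le CW_{t-1}x_t^2+Cm_t\lambda^2$.

Average (C.3) over $f$ and choose the sign of $\langle W_{t-1}\rho_t\rangle$. Use $|x_t\bar\Delta_t|\le c_0x_t^2/4+\bar\Delta_t^2/c_0$ and take $\epsilon_0$ small. This gives
$$\langle W_{t-1}x_t^2\rangle+|\langle W_{t-1}\rho_t\rangle|\le C\big\{m_t\lambda^2+\langle W_{t-1}\bar\Delta_t^2\rangle\big\}.\tag{C.4}$$

We have $\bar\Delta_T=0$, $\pi_t\omega_t\ge c_0$ and $|\rho_t|\le C|x_t|$. For $t<T$, Jensen's inequality and (C.2) therefore give
$$\langle W_{t-1}\bar\Delta_t^2\rangle\le c_0^{-1}\langle W_t\Delta_{t+1}^2\rangle\le C\big\{\langle W_tx_{t+1}^2\rangle+\langle W_t\bar\Delta_{t+1}^2\rangle\big\}.$$
By backward induction, the left side of (C.4) is at most $C\lambda^2\sum_{u\ge t}m_u$. This proves (ii).

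For Corollary 4.3, use the candidate of Theorem 4.2 at every visit. Jensen's inequality gives $\int(\bar q-Q_1)^2dP\le\langle x_1^2\rangle\le CK_1\lambda^2$. ∎

### C.3 Proof of Theorem 3.3

**Upper bound.** By backward induction, the number of $j\in\mathcal J_1$ with $t(j)=t$ is at most $\prod_{u>t}(1+\bar k_u)$. Hence $K_1\le C\bar K$. The size conditions give $K_t^*=K_t\le K_1$ for all $t$. Apply Theorem 3.1(b) with $G=1$.

**Lower bound.** The term $N^{-1/2}$ follows from two laws that differ only in the intercept of $Y$. For the other term, we use a sparse mixture in the manner of Cai and Guo (2017), followed by a tree that aggregates the hidden signals.

Fix $t$. Put $k=\bar k_t$, $m=\prod_{u>t}\bar k_u$ and $a^2=c_2\log p/N$, with $c_2<1/3$ small in terms of $T$. Then $mka^2\le c_2$.

**Step 1: the laws.** Build a tree rooted at $Y$. For $u>t$, each tree node with $t(j)=u$ has $\bar k_u$ parents in $S_u$, shared with no other node, each with coefficient $\bar k_u^{-1/2}$. The tree ends in $m$ leaves $V_1,\dots,V_m$ in $S_{t+1}$. When $t=T$, the only leaf is $Y$.

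Form $mk$ disjoint groups of $\lfloor p/(mk)\rfloor$ baseline coordinates, and assign $k$ groups to each leaf. Choose one coordinate uniformly from each group, and call the selection $I$. Let $\Sigma_j$ be the sum of the $k$ selected coordinates belonging to leaf $j$, and put $\Sigma=\sum_j\Sigma_j$. Define $P_I$ as follows.

- Marginally, $A_t$ is a fair coin.
- Given $A_t=1$, $S_1$ is uniform on the cube. The leaves are conditionally independent, with means $\tanh(a\Sigma_j)$.
- Given $A_t=0$, $S_1$ has density $1+\frac12\sin(a\Sigma)$ relative to the uniform law. The leaves are independent uniform signs.
- The other tree nodes follow their logistic mechanisms. All remaining covariates and treatments are independent fair coins.

Let $P_0$ be the law with $a=0$. All propensity scores lie in $[2/5,2/3]$.

**Step 2: membership in the class.** It remains to verify the information bounds. Condition on $\bar A_u=1$ with $u\ge t$, an event of probability $2^{-u}$.

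Because parent sets are disjoint, the covariate vector at each visit up to $u+1$ is marginally uniform on the cube. Its coordinates are independent given earlier visits. Every linear predictor has second moment at most one, so every coordinate has expected conditional variance at least $c$.

Consider a linear form $F_r=v_0+\sum_{w\le r}v_w^\top S_w$, with $r\le\min(u+1,T)$. Conditioning on the earlier visits gives $\|F_r\|_{L_2}\ge c\|v_r\|_2$. Therefore
$$\|F_{r-1}\|_{L_2}\le\|F_r\|_{L_2}+\|v_r\|_2\le C\|F_r\|_{L_2}.$$
Induction gives $\|F_r\|_{L_2}\ge c\|v\|_2$. Khintchine's inequality, applied visit by visit, gives $\|F_r\|_{L_4}\le C\|v\|_2$.

A linear predictor $z$ satisfies $P(|z|>M)\le M^{-2}$. By Cauchy–Schwarz,
$$E\{\operatorname{sech}^2(z)F_r^2\}\ge\operatorname{sech}^2(M)\,(c-C/M)\,\|v\|_2^2.$$
Taking $M$ large proves the information bound for a $c_0$ depending only on $T$. The variance condition in Assumption 1 is the intercept case of this bound for $Y$.

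**Step 3: separation.** Let $E_*$ denote expectation when $S_1$ is uniform and all treatments equal one. The leaves are then independent uniform signs, and $E_*Y=0$. Thus
$$\theta(P_0)=0,\qquad\theta(P_I)=\tfrac14E_*\{Y\sin(a\Sigma)\}.$$

Put $\varrho=\cos^ka$ and $v=E_*\{\sin(a\Sigma_1)\tanh(a\Sigma_1)\}$. We have $y^2-Cy^4\le\sin y\tanh y\le y^2$ for all $y$, and $E_*\Sigma_1^4\le3k^2$. Hence $ka^2/2\le v\le ka^2$. Also $\varrho^m\ge1/2$.

By symmetry, $E_*(e^{\mathrm ia\Sigma_j}\mid V_j)=\varrho+\mathrm ivV_j$. The pairs $(\Sigma_j,V_j)$ are independent, and $Y$ is independent of $S_1$ given the leaves. Therefore
$$E_*\{Y\sin(a\Sigma)\}=\operatorname{Im}\sum_{U\subseteq\{1,\dots,m\}}\varrho^{m-|U|}(\mathrm iv)^{|U|}E_*(YV^U).$$

A tree node with $r$ parents has correlation $r^{-1/2}E(\chi\tanh\chi)$ with each of them, where $\chi$ is a normalized sum of $r$ signs. The Paley–Zygmund inequality gives $P(\chi^2\ge1/2)\ge1/12$, so $E(\chi\tanh\chi)\ge1/30$. The path from a leaf to $Y$ is a Markov chain of symmetric binary channels, so correlations multiply along it. This gives $E_*(YV_j)\ge30^{-T}m^{-1/2}$.

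The terms with $|U|=1$ thus contribute at least $\frac12\,30^{-T}\sqrt m\,v$. Terms of even order are real. By Parseval and Cauchy–Schwarz, the terms with $|U|\ge3$ contribute at most
$$\Big\{\sum_{r\ge3}\binom mrv^{2r}\Big\}^{1/2}\le(\sqrt m\,v)^3.$$
Since $\sqrt m\,v\le c_2$, a small $c_2$ gives
$$\theta(P_I)\ge c\,k\sqrt m\,\frac{\log d}{N}.\tag{C.5}$$

**Step 4: indistinguishability.** The likelihood ratio of one observation is
$$\frac{dP_I}{dP_0}=(1-A_t)\{1+\tfrac12\sin(a\Sigma)\}+A_t\prod_j\{1+V_j\tanh(a\Sigma_j)\}.$$

Let $\psi$ be odd and 1-Lipschitz. Let $\Sigma'$ and $\Sigma''$ be sums of equally many uniform signs, with $o$ signs in common. Conditioning on the common part shows that $E\{\psi(a\Sigma')\psi(a\Sigma'')\}$ is the second moment of an odd $a$-Lipschitz function of that part. It therefore lies in $[0,a^2o]$.

Apply this with $\psi=\sin$ and $\psi=\tanh$, using that different leaves draw from disjoint groups. We obtain
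$$1\le E_{P_0}\Big(\frac{dP_I}{dP_0}\frac{dP_{I'}}{dP_0}\Big)\le e^{a^2|I\cap I'|}.$$
For independent selections, $|I\cap I'|$ is binomial with $mk$ trials and success probability at most $2mk/p$. Since $mk\le N\le p^{1/3}$,
$$1+\chi^2\big(E_IP_I^{\otimes N},P_0^{\otimes N}\big)\le Ee^{Na^2|I\cap I'|}\le\exp\{2(mk)^2p^{c_2-1}\}\to1.$$

Le Cam's method and (C.5) give the lower bound $c\,k\sqrt m\log d/N$. Maximizing over $t$ completes the proof. ∎
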